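# The Sample Size Needed for Nyström Compression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, the Nyström method takes its centres from the training inputs, while the number of centres it aims for is the effective dimension of the test distribution. We ask how large the training set must be to contain such centres, and whether this is more than learning itself requires. For Gaussian and Matérn product kernels and product marginals in high dimension $d$, we find both thresholds exactly.

The test problem has about $e^{d\mathsf S}$ degrees of freedom, where $\mathsf S$ is the von Neumann entropy of the one-dimensional test covariance operator. Learning becomes possible with $e^{d(\mathsf S+\mathsf D)}$ samples, where $\mathsf D$ is the quantum relative entropy of the test and training covariance operators. The Nyström method reaches $e^{d\mathsf S}$ centres only with $e^{d(\mathsf S+\mathsf{KL})}$ samples, where $\mathsf{KL}$ is the Kullback–Leibler divergence of the marginals. The second threshold is strictly larger for every nontrivial shift. The underlying approximation lower bound holds for all subsets of the training inputs simultaneously.

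## 1 Introduction

Under covariate shift, a predictor is trained on one input distribution and evaluated on another, while the law of the label given the input stays fixed. The standard correction weights each example by the density ratio $w$ of the two distributions.

For kernel ridge regression (KRR), rates are known when $w$ is bounded or has finite moments [1, 2]. Other analyses work through the covariance operators [3, 4] or treat high-dimensional designs [5]. For plain importance sampling, Chatterjee and Diaconis [6] showed that the necessary and sufficient sample size is roughly the exponential of the Kullback–Leibler divergence.

The Nyström method makes KRR cheaper by working in the span of $m$ training inputs. Without shift, $m$ can match the effective dimension up to a logarithm [7]. Lower bounds for the best choice of centres typically rest on specially constructed matrices [8]. Nyström estimators under shift are studied in [9, 10, 11]. In particular, Della Vecchia, Mavakala Watusadisi, De Vito and Rosasco [10] obtain risk bounds with $m$ close to the effective dimension of the *test* distribution. They assume Bernstein-type moment bounds on $w$ and a sample size that is large in terms of those bounds.

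The centres in [10] are nevertheless *training* inputs. This raises a question that, to our knowledge, has not been considered. *If a training set is large enough to learn from, must it contain a good set of centres of the size of the test effective dimension?* The answer is not obvious, because ill-conditioned combinations of kernel sections can represent points far from every centre.

**Contribution.** We show that the answer is negative and determine the extra sample size exactly, in the exponent.

- Theorem 1 places the threshold for learning at $\log n=d(\mathsf S+\mathsf D)$. Above it, KRR can be restricted to a subspace of the optimal dimension $e^{d(\mathsf S+o(1))}$.
- Theorem 2, the main result, shows that a Nyström subspace can do the same only from $\log n=d(\mathsf S+\mathsf{KL})$ on. Its positive part needs only $\mathsf{KL}<\infty$. Its negative part covers every set of centres, however ill-conditioned.

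The quantities $\mathsf S$ and $\mathsf D$ were studied for kernel covariance operators by Bach [12], who proved $\mathsf D\le\mathsf{KL}$. Our results identify the gap in that inequality as the extra cost of the Nyström method. The main new tool is a deterministic bound on the spectrum of a suitably reweighted Gram matrix of separated points.

**Organization.** Sections 2 and 3 describe the model, and Section 4 the estimators. Section 5 gives the thresholds. Section 6 applies them to arbitrary weights, and Section 7 evaluates them for Gaussian marginals. Proofs are in the appendices.

## 2 Background

Let $k$ be a kernel on $\mathbb R$, and let
$$K(x,x')=\prod_{j=1}^d k(x^j,x'^j),\qquad x,x'\in\mathbb R^d .$$
Write $\mathcal H$ for the reproducing kernel Hilbert space (RKHS) of $K$, and put $K_x=K(x,\cdot)$ and $k_x=k(x,\cdot)$. Norms of functions are RKHS norms. The covariance operator of a distribution $\mu$ is $\Sigma_\mu=\int K_x\otimes K_x\,d\mu$, and $\Pi_{\mathcal B}$ is the orthogonal projection onto a subspace $\mathcal B$.

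**Assumption 1.** We have $k(x,x')=\int e^{i\xi(x-x')}p(\xi)\,d\xi>0$ for an even, everywhere positive probability density $p$. Moreover, one of the following holds:

- (G) $k(x,x')=e^{-(x-x')^2/2}$;
- (M) $\sup_\xi p(\xi+a)/p(\xi)<\infty$ for every $a\in\mathbb R$.

Case (G) gives the RBF kernel, with other length-scales obtained by rescaling the inputs. Case (M) includes all Matérn kernels. Since $K(x,x)=1$, covariance operators have trace one.

### 2.1 Regression Setting

As $d$ grows, the unit ball of $\mathcal H$ typically becomes exponentially small in $L^2$. We therefore use the standard average-case model, in which the signal has unit variance.

**Assumption 2.** The labels are $y_i=g^*(x_i)+\zeta_i$. Here $g^*$ is a centred Gaussian process with covariance $K$, and the $\zeta_i$ are i.i.d. $N(0,\eta)$ with $\eta>0$ fixed. The process, the noise and the inputs are independent.

For estimators linear in the labels, the mean squared error at a point equals the worst-case mean squared error at that point over the unit ball of $\mathcal H$.

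## 3 Covariate Shift Setting

Fix distributions $P,Q$ on $\mathbb R$ and a number $R>0$. Set
$$\rho_X^{tr}=P^{\otimes d},\qquad \rho_X^{te}=Q^{\otimes d},\qquad n=\lfloor e^{dR}\rfloor .$$
The inputs $x_1,\dots,x_n$ are i.i.d. from $\rho_X^{tr}$, and all limits are as $d\to\infty$. The excess risk is
$$\mathcal E(\hat f)=\mathbb E\int(\hat f-g^*)^2\,d\rho_X^{te}.$$
The zero predictor has excess risk one. An estimator *learns* if $\mathcal E(\hat f)\to0$, and *fails* if $\liminf\mathcal E(\hat f)\ge1$. Estimators may use $P$ and $Q$.

### 3.1 Two Measures of the Shift

Let $\sigma=\int k_x\otimes k_x\,dP$ and $\tau=\int k_x\otimes k_x\,dQ$. The training covariance is $\sigma^{\otimes d}$ and the test covariance is $\Sigma=\tau^{\otimes d}$. Define
$$\mathsf S=-\operatorname{Tr}\tau\log\tau,\qquad \mathsf D=\operatorname{Tr}\tau(\log\tau-\log\sigma),\qquad \mathsf{KL}=\int\log w\,dQ .$$
Here $w=dQ/dP$, and $\mathsf{KL}=\infty$ if this ratio does not exist.

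## 4 ERM on Subspaces and the Nyström Method

Given weights $v_i\ge0$ and a subspace $\mathcal B\subset\mathcal H$, consider the empirical risk minimization (ERM) problem
$$\hat f^{\,v}_{\lambda,\mathcal B}=\operatorname*{argmin}_{h\in\mathcal B}\ \frac1n\sum_{i=1}^n v_i\,(y_i-h(x_i))^2+\lambda\|h\|^2. \tag{1}$$
The Nyström method uses $\mathcal B=\mathcal H_m=\operatorname{span}\{K_{\tilde x_1},\dots,K_{\tilde x_m}\}$, where the centres $\tilde x_i$ are training inputs. Taking all of them gives $\mathcal H_n$ and full KRR.

**Definition 1 (Size).** An estimator $\hat f$ has *size* $M$ if it takes values in a subspace $\mathcal B$ chosen without the labels and, for large $d$,
$$\dim\mathcal B\le e^{dM},\qquad \mathbb E\|\hat f\|^2\le e^{dM}.$$
It is a *Nyström estimator* if $\mathcal B$ is of the form $\mathcal H_m$. It need not solve (1).

The norm bound allows a coefficient of order one in each direction. Section 6 shows that, for dimensions near the optimal one, the tuning used in [10] implies a bound of this kind.

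**Computations.** For $\mathcal B=\mathcal H_m$, solving (1) takes $O(nm)$ kernel evaluations, and a prediction takes $m$. A general subspace of $\mathcal H_n$ can require $n$ evaluations per prediction. General subspaces serve here as a benchmark.

## 5 Statistical Guarantees

### 5.1 Further Assumptions

**Assumption 3.** The quantities $\mathsf S$ and $\mathsf D$ are finite, and $P$ has no atoms. In case (G), $\int e^{cx^2}dP<\infty$ for some $c>0$.

Assumptions 1–3 are in force throughout. They allow $Q$ to be singular with respect to $P$. The following strict form of the data-processing inequality is proved in Appendix D.

**Proposition 1.** If $P\ne Q$, then $\mathsf D<\mathsf{KL}$.

### 5.2 Sharp Thresholds

We begin with the benchmark.

**Theorem 1.**

(a) If $R<\mathsf S+\mathsf D$, every estimator fails.

(b) If $R>\mathsf S+\mathsf D$, unweighted KRR with $\lambda=\eta/n$ learns. For every $M>\mathsf S$, its restriction (1) to a suitable subspace of $\mathcal H_n$ has size $M$ and also learns.

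(c) Every estimator of size $M<\mathsf S$ fails.

Our main result shows that the Nyström method has a different threshold.

**Theorem 2.**

(a) Let $R<\mathsf S+\mathsf{KL}$. There is $\varepsilon>0$ such that
$$\max_{\mathcal H_m:\ m\le e^{d(\mathsf S+\varepsilon)}}\ \int\|\Pi_{\mathcal H_m}K_x\|^2\,d\rho_X^{te}(x)\longrightarrow0\quad\text{in probability}, \tag{2}$$
where the maximum runs over all subsets of the training inputs of that cardinality. Moreover, every Nyström estimator of size $\mathsf S+\varepsilon$ fails.

(b) Let $\mathsf{KL}<\infty$ and $s\in[0,1]$. If
$$R>\mathsf S+s\,\mathsf{KL}+(1-s)\mathsf D\qquad\text{and}\qquad M>\mathsf S+(1-s)\mathsf D,$$
then some Nyström estimator of the form (1) has size $M$ and learns.

**Corollary 1.** Let $P\ne Q$. Nyström estimators that learn exist for every size $M>\mathsf S$ if and only if $R\ge\mathsf S+\mathsf{KL}$.

Every nontrivial shift thus opens a window $\mathsf S+\mathsf D<R<\mathsf S+\mathsf{KL}$. Inside it, ERM on a subspace of nearly optimal dimension has vanishing risk, while Nyström estimators of the same size do no better than predicting zero.

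Statement (2) involves no prior, labels or norm constraint. It also limits the computational error that is bounded in [10, Proposition 2]. If $\Lambda(r)$ is the sum of the $\lfloor r\rfloor$ largest eigenvalues of $\Sigma$, then
$$\operatorname{Tr}(I-\Pi_{\mathcal H_m})\Sigma\le r\,\|(I-\Pi_{\mathcal H_m})\Sigma^{1/2}\|_{op}^2+1-\Lambda(r).$$
By (2) and Lemma 5 below, this squared operator norm is at least $e^{-d(\mathsf S+o(1))}$ with high probability. The best subspace of dimension $e^{d(\mathsf S+\varepsilon)}$ achieves at most $e^{-d(\mathsf S+\varepsilon)}$.

### 5.3 A Bound on Extrapolation

When $R<\mathsf S+\mathsf{KL}$, far fewer than $e^{d\mathsf S}$ training inputs look like test points. The difficulty is to show that the others cannot stand in for them. Arbitrary points could do so: under the Gaussian kernel, closely spaced points on a line approximately span the sections further along that line. The proof must therefore use the fact that random inputs are well separated.

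For a real function $F$ on the centres, define $T_F:\mathcal H_m\to\mathcal H_m$ by $T_FK_{\tilde x_i}=F(\tilde x_i)K_{\tilde x_i}$.

**Proposition 2.** Consider any kernel and $m$ centres with invertible Gram matrix. Suppose that real functions $\phi_1,\dots,\phi_J$ satisfy
$$\sum_j\|T_{\phi_j}h\|^2\le E\|h\|^2\quad(h\in\mathcal H_m),\qquad \sum_j\big(\phi_j(\tilde x_i)-\phi_j(\tilde x_{i'})\big)^2\ge\Delta^2>0\quad(i\ne i').$$
Put $\gamma=(2+E/\Delta^2)^{-1}$. Then for every $F$ and every $t\ge1$, there is a subspace of $\mathcal H_m$ of codimension at most $2mt^{-\gamma}$ on which
$$\|T_Fh\|\le t\,\max_i|F(\tilde x_i)|\,\|h\| .$$

For training inputs, both $E$ and $\Delta^2$ are of order $d$, so $\gamma$ does not depend on the dimension. We apply the proposition to a function $F$ that is exponentially smaller at the centres than at typical test points.

## 6 Arbitrary Weights

Let $\mathcal N(\lambda)=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}$ be the test effective dimension. The main guarantee of [10] requires $m\ge\mathcal N(\lambda)$. With this tuning, no choice of weights avoids the threshold.

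**Corollary 2.** Suppose that $Q$ is not a point mass and that $R<\mathsf S+\mathsf{KL}$. There is $\varepsilon'>0$ with the following property. Let the centres and the weights $v_i\ge0$ be chosen without the labels, with $\mathbb E\frac1n\sum_iv_i\le1$. If $m$ and $\lambda$ are deterministic and
$$\mathcal N(\lambda)\le m\le e^{d(\mathsf S+\varepsilon')},$$
then $\hat f^{\,v}_{\lambda,\mathcal H_m}$ fails.

This covers exact, clipped and normalized estimated importance weights. The centres may be chosen uniformly, by leverage scores, greedily or by exhaustive search.

## 7 The Gaussian Model

Take case (G) with $P=N(0,\nu)$, and put $\alpha=\sqrt{1+4\nu}$. For every $Q$ with finite second moment, Appendix D gives
$$\mathsf S+\mathsf D=\log\frac{\alpha+1}{2}+\frac{4\int x^2dQ+(\alpha-1)^2}{4\alpha}\,\log\frac{\alpha+1}{\alpha-1}. \tag{3}$$
Taking $Q=P$ gives $\mathsf S$ for any Gaussian of variance $\nu$, since $\mathsf S$ is invariant under translation.

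**Example 1.** Each coordinate in the simulation of [10] has $P=N(0.7,0.7)$ and $Q=N(1.8,0.5)$, so $\mathsf{KL}\approx0.89$. After centring and rescaling, (3) gives these exponents.

| Length-scale | Dimension, $\mathsf S$ | Samples to learn, $\mathsf S+\mathsf D$ | Samples for Nyström at that dimension, $\mathsf S+\mathsf{KL}$ |
|---|---|---|---|
| 1 | 0.79 | 1.51 | 1.68 |
| 3 | 0.21 | 0.53 | 1.10 |

In the second row, optimal Nyström compression needs more than the square of the sample size required to learn. As the length-scale grows, $\mathsf S+\mathsf D\to0$ while $\mathsf{KL}$ stays fixed, so this power is unbounded.

**Example 2.** If $Q$ is discrete with finite variance, then (3) is finite and $\mathsf{KL}=\infty$. Learning is possible, but no exponential sample size lets the Nyström method reach the optimal dimension.

## 8 Conclusions and Future Work

Learning under covariate shift and Nyström compression are governed by different divergences. The first depends only on the covariance operators. The second incurs the full Kullback–Leibler cost, as importance sampling does.

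Several questions remain open. Inside the window, Theorem 2 bounds the smallest size from both sides but does not determine it. The statistical lower bound does not cover label-dependent centres or predictors of exponentially larger norm. Finally, Proposition 2 uses no product structure, so it may also apply to dependent coordinates.

## References

[1] C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.

[2] D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.

[3] K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.

[4] R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.

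[5] Y. Chen, F. Liu, T. Suzuki, V. Cevher. High-dimensional kernel methods under covariate shift: data-dependent implicit regularization. arXiv:2406.03171.

[6] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[7] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

[8] M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

[9] H. Myleiko, S. Solodky. Regularized Nyström subsampling in covariate shift domain adaptation problems. *Numer. Funct. Anal. Optim.*, 2024.

[10] A. Della Vecchia, A. Mavakala Watusadisi, E. De Vito, L. Rosasco. Computational efficiency under covariate shift in kernel ridge regression. arXiv:2505.14083.

[11] H. Myleiko, S. Solodky, V. Semenov. Convergence analysis of Nyström subsampling in covariate shift adaptation for misspecified case. arXiv:2606.22259.

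[12] F. Bach. Information theory with kernel methods. *IEEE Trans. Inform. Theory*, 2023.

[13] M. Opper, F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NeurIPS*, 1998.

[14] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.

[15] M. Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. *J. Phys. A*, 2002.

[16] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

[17] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 2002.

[18] M. Lifshits, E. Tulyakova. Curse of dimensionality in approximation of random fields. *Probab. Math. Statist.*, 2006.

[19] F. Narcowich, J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory*, 1991.

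[20] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 2006.

[21] D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Comm. Math. Phys.*, 1986.

[22] H. Kosaki. Relative entropy of states: a variational expression. *J. Operator Theory*, 1986.

[23] C. Rasmussen, C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

## A Derivation of the estimators

Let $A=\sum_iK_{x_i}\otimes K_{x_i}$. Unweighted KRR with $\lambda=\eta/n$ is the posterior mean $\bar f=(A+\eta)^{-1}\sum_iy_iK_{x_i}$. It therefore minimizes $\mathcal E$ over all estimators. Given the inputs, $\sum_iy_iK_{x_i}$ has covariance $A^2+\eta A$, so
$$\mathbb E[\bar f\otimes\bar f\mid x_1,\dots,x_n]=A(A+\eta)^{-1}\preceq\Pi_{\mathcal H_n}. \tag{4}$$

The lower bound in the next lemma is due to [13], and the upper bound is close to one in [14].

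**Lemma 1.** If the inputs are i.i.d. from $\mu$, then for every $x$,
$$\Big\langle K_x,\big(I+\tfrac n\eta\Sigma_\mu\big)^{-1}K_x\Big\rangle\le\mathbb E\big(\bar f(x)-g^*(x)\big)^2\le\Big\langle K_x,\big(I+\tfrac n{1+\eta}\Sigma_\mu\big)^{-1}K_x\Big\rangle .$$

*Proof.* The posterior variance $\langle K_x,(I+A/\eta)^{-1}K_x\rangle$ equals both
$$\max_{h\in\mathcal H}\ 2h(x)-\langle h,(I+A/\eta)h\rangle\qquad\text{and}\qquad\min_{c\in\mathbb R^n}\Big\|K_x-\sum_ic_iK_{x_i}\Big\|^2+\eta|c|^2 .$$
Restricting the maximum to deterministic $h$ and taking expectations gives the lower bound.

For the upper bound, set $t=(1+\eta)/n$, $h=(\Sigma_\mu+t)^{-1}K_x$ and $c_i=h(x_i)/n$. Since $\|K_{x_i}\|=1$, the expected objective is at most
$$\|K_x-\Sigma_\mu h\|^2+t\langle h,\Sigma_\mu h\rangle=t\langle K_x,(\Sigma_\mu+t)^{-1}K_x\rangle.\qquad\square$$

The next construction borrows the idea of pinching from quantum hypothesis testing [15].

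**Lemma 2.** For every integer $r$, there is a subspace $\mathcal B\subset\mathcal H_n$, chosen without the labels, with $\dim\mathcal B\le r(1+\log_2(1+n/\eta))$. The unweighted solution $\hat f$ of (1) on $\mathcal B$, with $\lambda=\eta/n$, satisfies
$$\mathcal E(\hat f)\le\mathcal E(\bar f)+2(1-\Lambda(r)),\qquad \mathbb E\|\hat f\|^2\le2\,\mathbb E\dim\mathcal B .$$

*Proof.* Let $\mathcal U$ be spanned by the top $r$ eigenvectors of $\Sigma$. Let $\Pi_j$ project onto the span of the eigenvectors of $A+\eta$ in $\mathcal H_n$ with eigenvalues in $[2^j\eta,2^{j+1}\eta)$. Put
$$\mathcal B=\bigoplus_j\Pi_j(A+\eta)^{-1}\mathcal U .$$
The dimension bound follows from $\|A\|_{op}\le n$.

We have $\hat f=J\bar f$, where $J$ projects $\mathcal H_n$ onto $\mathcal B$ orthogonally for the inner product $\langle\cdot,(A+\eta)\cdot\rangle$. This projection commutes with each $\Pi_j$, and $A+\eta$ has condition number at most 2 on each block. Hence $\|J\|_{op}$ and $\|I-J\|_{op}$ are at most $\sqrt2$.

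The residual $(I-J)\bar f$ is orthogonal to each $\Pi_j\mathcal U$, and so to $\mathcal U$. By (4), its conditional covariance is at most $2(I-\Pi_{\mathcal U})$, and that of $\hat f$ is at most $2\Pi_{\mathcal B}$. Since $\bar f$ is the posterior mean,
$$\mathcal E(\hat f)=\mathcal E(\bar f)+\mathbb E\|\Sigma^{1/2}(I-J)\bar f\|^2 .$$
Both claims follow. $\square$

## B Weighted leverage scores

This appendix proves Proposition 2. Let $\Gamma$ be the Gram matrix of the centres. For positive weights $u_i$, let $\Gamma_u=(\sqrt{u_iu_{i'}}\,\Gamma_{ii'})_{i,i'}$. Reweighting does not change $\mathcal H_m$, so we may choose the weights that equalize the leverage scores. This is a ridge version of the scaling of Barthe and Forster [16, 17].

**Lemma 3.** There are positive weights such that $(\Gamma_u(\Gamma_u+I)^{-1})_{ii}=1/2$ for all $i$.

*Proof.* Write $u_i=e^{z_i}$ and consider $\Phi(z)=\log\det(I+\Gamma_u)-\frac12\sum_iz_i$. Expand the determinant in principal minors and keep the term indexed by $\{i:z_i>0\}$. All principal minors of $\Gamma$ are positive, so $\Phi(z)\ge\frac12\sum_i|z_i|-C$ for a constant $C$. Thus $\Phi$ has a minimizer, and the equations $\partial_i\Phi=0$ are the claim. $\square$

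Fix these weights. The map $c\mapsto\sum_ic_i\sqrt{u_i}K_{\tilde x_i}$ factors as $O\Gamma_u^{1/2}$, where $O:\mathbb R^m\to\mathcal H_m$ is a surjective isometry. With $D_F=\operatorname{diag}(F(\tilde x_i))$, we obtain
$$O^*T_FO=\Gamma_u^{1/2}D_F\Gamma_u^{-1/2}. \tag{5}$$

Separation now forces the weighted empirical effective dimension to decay polynomially.

**Lemma 4.** Under the hypotheses of Proposition 2, for $t\ge1$, at most $mt^{-\gamma}$ eigenvalues of $\Gamma_u$ exceed $t$, and at most $mt^{-\gamma}$ are below $1/t$.

*Proof.* For $t>0$, let $H=\Gamma_u(\Gamma_u+t)^{-1}$. Work in an eigenbasis of $\Gamma_u$, with eigenvalues $\mu_a$, and put $h_a=\mu_a/(\mu_a+t)$. Let $D_j=D_{\phi_j}$ and $X_j=O^*T_{\phi_j}O$. By (5),
$$(D_j)_{ab}^2=\frac{\mu_b}{\mu_a}(X_j)_{ab}^2 .$$
If $\mu_a>\mu_b$, then $0\le h_a-h_b\le h_a(1-h_b)$. Therefore
$$(h_a-h_b)^2\frac{\mu_b}{\mu_a}\le h_a^2(1-h_b)^2\,\frac{h_b(1-h_a)}{h_a(1-h_b)}\le\tfrac14h_b(1-h_b).$$
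The first hypothesis gives $\sum_{j,a}(X_j)_{ab}^2\le E$ for every $b$. Since $D_j$ is symmetric,
$$\sum_j\|D_jH-HD_j\|_{HS}^2=2\sum_j\sum_{\mu_a>\mu_b}(h_a-h_b)^2(D_j)_{ab}^2\le\frac E2\operatorname{Tr}H(I-H).$$
In the coordinate basis, the left side is $\sum_{i,i'}H_{ii'}^2\sum_j(\phi_j(\tilde x_i)-\phi_j(\tilde x_{i'}))^2$. The second hypothesis then yields
$$\sum_{i\ne i'}H_{ii'}^2\le\frac{E}{2\Delta^2}\operatorname{Tr}H(I-H). \tag{6}$$

Put $N(t)=\operatorname{Tr}H$, so that $-tN'(t)=\operatorname{Tr}H(I-H)$. For $t\ge1$, Lemma 3 gives $H_{ii}\le1/2$, because $H$ decreases in $t$. Hence
$$N=\operatorname{Tr}H(I-H)+\sum_iH_{ii}^2+\sum_{i\ne i'}H_{ii'}^2\le\frac N2-\Big(1+\frac E{2\Delta^2}\Big)tN'.$$
This reads $tN'\le-\gamma N$. Since $N(1)=m/2$, we get $N(t)\le\frac m2t^{-\gamma}$. Each eigenvalue above $t$ contributes at least $1/2$ to $N(t)$, which proves the first claim.

For the second, use $\bar H=(I+t\Gamma_u)^{-1}=I-\Gamma_u(\Gamma_u+1/t)^{-1}$. It satisfies (6), because that inequality is unchanged when $H$ is replaced by $I-H$. Its diagonal is at most $1/2$ for $t\ge1$, with equality at $t=1$. Also, $-t\frac{d}{dt}\operatorname{Tr}\bar H=\operatorname{Tr}\bar H(I-\bar H)$. The same argument applies. $\square$

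*Proof of Proposition 2.* Consider the vectors $z\in\mathbb R^m$ that satisfy two conditions:

- $z$ is orthogonal to the eigenvectors of $\Gamma_u$ with eigenvalue below $1/t$;
- $D_F\Gamma_u^{-1/2}z$ is orthogonal to those with eigenvalue above $t$.

By Lemma 4, these are at most $2mt^{-\gamma}$ linear constraints. For such $z$,
$$|\Gamma_u^{1/2}D_F\Gamma_u^{-1/2}z|\le\sqrt t\,\max_i|F(\tilde x_i)|\,\sqrt t\,|z| .$$
Now use (5). $\square$

## C Main proofs

We need two lemmas. The first is standard for tensor products; compare [18].

**Lemma 5.**

(i) Let $\delta>0$. If $r\le e^{d(\mathsf S-\delta)}$, then $\Lambda(r)\to0$. If $r\ge e^{d(\mathsf S+\delta)}$, then $\Lambda(r)\to1$.

(ii) Let $\mathcal W\subset\mathcal H$ be a fixed subspace of dimension at most $r$, and let $\mathcal T$ be measurable. Then $\operatorname{Tr}\Pi_{\mathcal W}\Sigma\le\Lambda(r)$, and
$$\mathbb E\inf_{h\in\mathcal W}\int_{\mathcal T}(g^*-h)^2d\rho_X^{te}\ge\rho_X^{te}(\mathcal T)-\Lambda(r).$$

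*Proof.* The eigenvalues of $\Sigma$ form a product probability distribution. By the law of large numbers, those between $e^{-d(\mathsf S+\delta/2)}$ and $e^{-d(\mathsf S-\delta/2)}$ have total mass tending to one. This gives (i).

The covariance of $g^*$ in $L^2(\mathcal T,\rho_X^{te})$ has trace $\rho_X^{te}(\mathcal T)$. Its nonzero eigenvalues are those of $\int_{\mathcal T}K_x\otimes K_x\,d\rho_X^{te}\preceq\Sigma$. Both claims in (ii) follow from Ky Fan's maximum principle. $\square$

**Lemma 6.** There is a constant $\gamma\in(0,1/2]$, depending only on $k,P,R$, such that with probability tending to one, Proposition 2 applies with this $\gamma$ to every subset of the training inputs.

*Proof.* Let $\phi(x)=x$ in case (G) and $\phi(x)=(\cos x,\sin x)$ in case (M). We use the components of $\phi(x^1),\dots,\phi(x^d)$ as the functions in Proposition 2.

*Separation.* Let $X,X'$ be independent with law $P$. Since $P$ has no atoms, $\phi(X)\ne\phi(X')$ almost surely. So there is $a>0$ with
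$$\mathbb Ee^{-a|\phi(X)-\phi(X')|^2}\le e^{-2R-2}.$$
By Markov's inequality, a given pair of inputs has $\sum_j|\phi(x_i^j)-\phi(x_{i'}^j)|^2<d/a$ with probability at most $e^{-d(2R+1)}$. A union bound gives separation $\Delta^2=d/a$ with probability at least $1-e^{-d}$. The inputs are then distinct, and their Gram matrix $\Gamma$ is invertible because $p>0$. It remains to prove $E=O(d)$.

*Case (M).* The complexified RKHS of $k$ consists of the functions $f(x)=\int e^{i\xi x}g(\xi)\,d\xi$ with $\|f\|^2=\int|g|^2/p<\infty$. Multiplication by a complex exponential translates $g$, and is therefore bounded. So multiplication by $\cos x^j$ or $\sin x^j$ is bounded on $\mathcal H$, uniformly in $d$. The corresponding operators $T$ are restrictions of the adjoints, so $E=O(d)$.

*Case (G).* Assumption 3 and a union bound give $\max_i|x_i|^2=O(d)$ with probability tending to one.

We first bound $\Gamma$ from below by a Fourier comparison in the style of [19]. Let $L=\max\{1,2a(R+1)\}$ and $\xi\sim N(0,LI_d)$. For $i\ne i'$,
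$$0<\mathbb E\cos\langle\xi,x_i-x_{i'}\rangle\le e^{-L\Delta^2/2}\le e^{-d}/n .$$
By diagonal dominance, $\mathbb E|\sum_lc_le^{i\langle\xi,x_l\rangle}|^2\ge|c|^2/2$ for all $c\in\mathbb R^n$.

Choose a constant $L'$ with $\mathbb P(|\xi|^2>L'd)\le1/(4n)$. That event contributes at most $|c|^2/4$ to the expectation. On its complement, the density of $\xi$ is at most $e^{L'd/2}$ times the standard normal density. Hence
$$c^\top\Gamma c\ge\tfrac14e^{-L'd/2}|c|^2. \tag{7}$$

The functions $e_\beta(x)=e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$, for $\beta\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ [20]. Let $h=\sum_ic_iK_{x_i}$ have norm one and coefficients $h_\beta$ in this basis. The coefficients of $T_{x^j}h$ are $\sqrt{\beta_j+1}\,h_{\beta+1_j}$, where $1_j$ is the $j$-th unit multi-index. Also, $\sum_\beta e^{|\beta|}e_\beta(x)^2=e^{(e-1)|x|^2}$. Jensen's inequality and the triangle inequality give
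$$\sum_j\|T_{x^j}h\|^2=\sum_\beta|\beta|h_\beta^2\le\log\sum_\beta e^{|\beta|}h_\beta^2\le\log(n|c|^2)+(e-1)\max_i|x_i|^2 .$$
By (7), this is $O(d)$. All these bounds pass to subsets of the inputs. $\square$

### Proof of Theorem 1

Let $(\sigma_b,\chi_b)$ be the eigenpairs of $\sigma$. Let $Z_1,Z_2,\dots$ be i.i.d., taking the value $-\log\sigma_b$ with probability $\langle\chi_b,\tau\chi_b\rangle$. Then $\mathbb EZ_1=\mathsf S+\mathsf D$, and for $t>0$,
$$\operatorname{Tr}\tau^{\otimes d}(I+t\sigma^{\otimes d})^{-1}=\mathbb E\,\frac1{1+t\,e^{-(Z_1+\dots+Z_d)}}. \tag{8}$$
By Lemma 1, $\mathcal E(\bar f)$ lies between the values of (8) at $t=n/\eta$ and $t=n/(1+\eta)$. The law of large numbers gives (a) and the first claim in (b).

For the second claim, apply Lemma 2 with $r=\lceil e^{d(\mathsf S+M)/2}\rceil$ and use Lemma 5(i). Part (c) follows from Lemma 5 with $\mathcal T=\mathbb R^d$, after conditioning on $\mathcal B$. $\square$

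### Proof of Theorem 2(a)

**Step 1: few training inputs look like test points.** The Donsker–Varadhan formula states that $\mathsf{KL}$ is the supremum of $\int\varphi\,dQ-\log\int e^\varphi dP$ over bounded continuous $\varphi$. Every such function is a bounded pointwise limit of trigonometric polynomials with arbitrary real frequencies. After subtracting a constant, we can thus fix a real trigonometric polynomial $\varphi$ with
$$\int e^\varphi dP=1,\qquad\kappa:=\int\varphi\,dQ>R-\mathsf S .$$
Put $\delta=(\kappa+\mathsf S-R)/3$ and $\bar\varphi(x)=\frac1d\sum_j\varphi(x^j)$.

Call an input *test-like* if $\bar\varphi(x_i)\ge\kappa-\delta$. By Markov's inequality, the expected number of test-like inputs is at most $ne^{-d(\kappa-\delta)}\le e^{d(\mathsf S-2\delta)}$. Let $\Omega$ be the event that there are at most $e^{d(\mathsf S-\delta)}$ of them and that the conclusion of Lemma 6 holds. Then $\mathbb P(\Omega)\to1$.

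Let $\mathcal T=\{\bar\varphi\ge\kappa-\delta/2\}$. The law of large numbers gives $\rho_X^{te}(\mathcal T)\to1$.

**Step 2: a separating function.** The number $B=\max\{1,\sup_x\|\varphi k_x\|\}$ is finite. Indeed,
$$\|e^{ia\cdot}k_x\|^2=\int\frac{p(\xi-a)^2}{p(\xi)}\,d\xi,$$
which equals $e^{a^2}$ in case (G) and is finite in case (M). Since $\varphi(x)=\langle\varphi k_x,k_x\rangle$, we also have $|\varphi|\le B$. Define
$$\theta=\min\Big\{\frac1{2B},\frac\delta{6B^2}\Big\},\qquad\omega=\frac{\theta\delta}8,\qquad G(x)=\prod_j\big(1-\theta\varphi(x^j)\big),\qquad F=\frac1G .$$

For $|z|\le1/2$ we have $-\log(1-z)\le z+z^2$. So every input that is not test-like satisfies
$$0<F(x_i)\le\exp\big(d\,[\theta(\kappa-\delta)+\theta^2B^2]\big).$$
For $x\in\mathcal T$, the product structure gives
$$\|GK_x\|^2=\prod_j\big(1-2\theta\varphi(x^j)+\theta^2\|\varphi k_{x^j}\|^2\big)\le\exp\big(d\,[-2\theta(\kappa-\delta/2)+\theta^2B^2]\big).$$
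Combining the two bounds, for such $x_i$ and $x$,
$$F(x_i)\,\|GK_x\|\le\exp\big(d\,[-\theta\delta/2+\tfrac32\theta^2B^2]\big)\le e^{-2\omega d}. \tag{9}$$

**Step 3: splitting the Nyström subspace.** Put $\varepsilon=\min\{\delta,\gamma\omega/2\}$, so that $\omega\ge4\varepsilon$. On $\Omega$, take any $m\le e^{d(\mathsf S+\varepsilon)}$ centres. Let $\mathcal V$ be spanned by the sections at the centres that are not test-like. For $h=\sum_ic_iK_{\tilde x_i}\in\mathcal V$,
$$h(x)=\sum_ic_iF(\tilde x_i)G(\tilde x_i)K(\tilde x_i,x)=\langle T_Fh,\,GK_x\rangle .$$
Apply Proposition 2 to $\mathcal V$ with $t=e^{\omega d}$. By (9), we obtain a subspace $\mathcal V'\subset\mathcal V$, of codimension at most $2me^{-\gamma\omega d}\le2e^{d(\mathsf S-\varepsilon)}$, such that
$$\|\Pi_{\mathcal V'}K_x\|\le e^{-\omega d}\qquad\text{for all }x\in\mathcal T. \tag{10}$$

By (10), the quadratic form $h\mapsto\int_{\mathcal T}h^2d\rho_X^{te}$ has trace at most $e^{-2\omega d}$ on $\mathcal V'$. Hence at most $e^{d(\mathsf S+2\varepsilon-2\omega)}\le e^{d(\mathsf S-\varepsilon)}$ of its eigenvalues exceed $e^{-d(\mathsf S+2\varepsilon)}$. Removing these directions leaves a subspace $\mathcal V''\subset\mathcal V'$ on which
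$$\int_{\mathcal T}h^2d\rho_X^{te}\le e^{-d(\mathsf S+2\varepsilon)}\|h\|^2. \tag{11}$$
Let $\mathcal W$ be the orthogonal complement of $\mathcal V''$ in $\mathcal H_m$. Counting the test-like centres and the two codimensions gives
$$\dim\mathcal W\le r:=4e^{d(\mathsf S-\varepsilon)} .$$

**Step 4: conclusion.** By (10) and Lemma 5,
$$\operatorname{Tr}\Pi_{\mathcal H_m}\Sigma\le\Lambda(r)+e^{-2\omega d}+\rho_X^{te}(\mathcal T^c)\longrightarrow0 .$$
This holds on $\Omega$ for every set of centres, which proves (2).

Now let $\hat f$ be a Nyström estimator of size $\mathsf S+\varepsilon$. Write $[h]=(\mathbb E\,1_\Omega\int_{\mathcal T}h^2d\rho_X^{te})^{1/2}$ for a random function $h$. By (11), $[\Pi_{\mathcal V''}\hat f]^2\le e^{-\varepsilon d}$. The pair $(\Omega,\mathcal W)$ is independent of $g^*$, so Lemma 5(ii) gives
$$[g^*-\Pi_{\mathcal W}\hat f]^2\ge\mathbb P(\Omega)\big(\rho_X^{te}(\mathcal T)-\Lambda(r)\big)\longrightarrow1 .$$
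By the triangle inequality, $\mathcal E(\hat f)^{1/2}\ge[g^*-\hat f]\ge1-o(1)$. $\square$

### Proof of Theorem 2(b)

We use rejection sampling on the first $d_1=\lfloor sd\rfloor$ coordinates. Put $M_0=\mathsf S+(1-s)\mathsf D$, and choose $\delta>0$ with $M_0+4\delta<M$ and $M_0+s\,\mathsf{KL}+5\delta<R$. Let
$$w_1(x)=\prod_{j\le d_1}w(x^j),\qquad w_0=e^{d(s\,\mathsf{KL}+\delta)},\qquad m=\lceil e^{d(M_0+4\delta)}\rceil .$$
Accept each input independently with probability $1\{w_1\le w_0\}\,w_1/w_0$.

By the law of large numbers, $Q^{\otimes d_1}(w_1\le w_0)\to1$. The acceptance probability is thus $(1-o(1))/w_0$, and at least $m$ inputs are accepted with probability tending to one. If fewer are accepted, output zero. Otherwise, take the first $m$ as centres and run KRR on them. This is (1) with $\lambda=\eta/m$, weight $n/m$ on the centres and weight zero elsewhere. By (4), it has size $M$.

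The centres are i.i.d. from $Q'\otimes P^{\otimes(d-d_1)}$, where $Q'$ is $Q^{\otimes d_1}$ conditioned on $\{w_1\le w_0\}$. The pointwise risk is at most one, so replacing the test marginal by $Q'\otimes Q^{\otimes(d-d_1)}$ changes the risk by $o(1)$. As in (8), Lemma 1 gives
$$\mathcal E(\hat f)\le\mathbb E\Big(1+\frac m{1+\eta}\,e^{-Z'-\sum_{j>d_1}Z_j}\Big)^{-1}+o(1).$$
Here $e^{-Z'}$ is an eigenvalue of $\Sigma_{Q'}$, drawn with probability equal to its value.

For large $d$ we have $\Sigma_{Q'}\preceq2\tau^{\otimes d_1}$. By Lemma 5(i), the eigenvalues of $\Sigma_{Q'}$ beyond the first $e^{d(s\mathsf S+\delta)}$ have total mass $o(1)$. Hence
$$\mathbb P\big(Z'>d(s\mathsf S+2\delta)\big)\le e^{-\delta d}+o(1).$$
Together with the law of large numbers for the $Z_j$, this shows that $Z'+\sum_{j>d_1}Z_j\le d(M_0+3\delta)$ with probability tending to one. The risk therefore tends to zero. $\square$

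### Proofs of the corollaries

*Corollary 1.* Necessity is Theorem 2(a). For sufficiency, apply Theorem 2(b) with $s<1$ close to one. The condition on $R$ holds because $\mathsf D<\mathsf{KL}$. $\square$

*Corollary 2.* Take $\varepsilon$ from Theorem 2(a) and put $\lambda_0=e^{-d(\mathsf S+\varepsilon/2)}$. The eigenvalues of $\tau$ satisfy $\tau_1>\tau_2>0$. The first inequality is the Perron–Frobenius theorem for the strictly positive kernel $k$. The second holds because $Q$ is not a point mass.

Let $\pi=(\tau_1-z,\tau_2+z,\tau_3,\dots)$ with $z>0$ small. Then $-\sum_a\pi_a\log\tau_a<\mathsf S+\varepsilon/2$, and the entropy of $\pi$ exceeds $\mathsf S+2\varepsilon'$ for some $\varepsilon'\in(0,\varepsilon]$. With $\pi^{\otimes d}$-probability tending to one, an index string has probability at most $e^{-d(\mathsf S+2\varepsilon')}$ and labels an eigenvalue of $\Sigma$ that is at least $\lambda_0$. So for large $d$,
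$$\mathcal N(\lambda_0)\ge\tfrac14e^{d(\mathsf S+2\varepsilon')}>m,$$
which forces $\lambda\ge\lambda_0$.

Comparing the objective in (1) with its value at zero gives
$$\lambda\,\mathbb E\|\hat f\|^2\le\mathbb E\frac1n\sum_iv_iy_i^2\le1+\eta .$$
Thus $\hat f$ has size $\mathsf S+\varepsilon$, and Theorem 2(a) applies. $\square$

## D Known results

Proposition 1 is an instance of the theory of equality in data processing [21]. We give a direct proof based on the variational expression of [22].

*Proof of Proposition 1.* We may assume $\mathsf{KL}<\infty$. Let $(\tau_a,\psi_a)$ and $(\sigma_b,\chi_b)$ be complete eigensystems of $\tau$ and $\sigma$, and put $c_{ab}=\langle\psi_a,\chi_b\rangle$. We read $0/0$ as $0$.

The identity $y\log(y/z)=\int_0^\infty\big(\frac y{1+t}-\frac{yz}{y+tz}\big)dt$ has an integrand of constant sign. Fubini's theorem therefore gives $\mathsf{KL}-\mathsf D=\int_0^\infty(J_t-J_t')\,dt$, where
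$$J_t=\sum_{a,b}\frac{\tau_a\sigma_b}{\tau_a+t\sigma_b}c_{ab}^2,\qquad J_t'=\int\frac w{w+t}\,dP .$$
It suffices to show $J_t>J_t'$ for each $t>0$.

Define a finite-rank operator $Y_r$ by $\langle\psi_a,Y_r\chi_b\rangle=t\sigma_bc_{ab}/(\tau_a+t\sigma_b)$ for $a,b\le r$, and zero otherwise. Expanding in the two bases shows that, as $r\to\infty$,
$$\int\|(I-Y_r)k_x\|^2dP+\frac1t\int\|Y_r^*k_y\|^2dQ\longrightarrow J_t .$$
Put $z_r(x)=\langle k_x,Y_rk_x\rangle$ and $z=t/(t+w)$. Since $\|k_x\|=1$, the left side equals
$$J_t'+\int\Big(1+\frac wt\Big)(z_r-z)^2dP+\int\|Y_rk_x-z_r(x)k_x\|^2dP+\frac1t\int\|Y_r^*k_y-z_r(y)k_y\|^2dQ .$$
Hence $J_t\ge J_t'$, and equality forces all three integrals to tend to zero. In that case,
$$(z_r(x)-z_r(y))\,k(x,y)=\langle k_x,Y_r^*k_y-z_r(y)k_y\rangle-\langle Y_rk_x-z_r(x)k_x,k_y\rangle\longrightarrow0$$
in $L^2(P\otimes Q)$. Since $k>0$, it follows that $z(x)=z(y)$ almost everywhere. Then $w$ is constant, so $P=Q$. $\square$

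*Derivation of (3).* Put $q=(\alpha-1)/(\alpha+1)$. By [23, Section 4.3.1], the eigenvalues of $\sigma$ are $\sigma_b=(1-q)q^b$ for $b\ge0$. In terms of the Hermite polynomials $H_b$, the eigenfunctions of unit RKHS norm satisfy
$$\chi_b(x)^2=\frac{\sigma_b\sqrt\alpha}{2^bb!}\,e^{-(\alpha-1)x^2/(2\nu)}\,H_b\Big(x\sqrt{\alpha/(2\nu)}\Big)^2 .$$
Mehler's formula gives
$$\sum_b\chi_b(x)^2z^b=\frac{(1-q)\sqrt\alpha}{\sqrt{1-q^2z^2}}\exp\Big(\frac{x^2}\nu\Big[\frac{\alpha qz}{1+qz}-\frac{\alpha-1}2\Big]\Big).$$
At $z=1$, this equals one and has derivative $(4x^2+(\alpha-1)^2)/(4\alpha)$. Substituting into $\mathsf S+\mathsf D=-\int\sum_b\chi_b(x)^2\log\sigma_b\,dQ(x)$ gives (3). $\square$
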